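# ASYMMETRIC LEAST SQUARES REGRESSION UNDER ρ-MIXING: EXACT ERROR EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the error probability of a nonparametric expectile estimator can be guaranteed to be when the observations are strictly stationary and ρ-mixing with $\rho_k=O(k^{-a})$. The expectile curve is assumed to have two bounded derivatives, the design density to be bounded above and below, and the response to have an exponential moment. Write $\Lambda(n)=a(\log n)^2/(2\log 2)$. For the locally linear estimator with bandwidth $n^{-\gamma}$, the worst-case probability of an error larger than a small multiple of $n^{-\kappa}$ is $\exp[-\{J+o(1)\}\Lambda(n)]$, where
$$J=\min\{(1-\gamma-\kappa)^2,\ 1-(\gamma+2\kappa)^2\},$$
provided that $0\le\kappa<2\gamma$ and $\gamma+2\kappa<1$. For $0\le\kappa<2/5$, the best exponent available to any estimator is $1-(5\kappa/2)^2$, and it is approached by medians of blockwise fits. Within the above range of bandwidths, the full-sample fit falls short of this exponent exactly when $0<\kappa<6/17$. We also find the exact worst-case exponent for deviations of order $n^\beta$, $1/2<\beta\le1$, of sums of bounded variables with the same mixing rate. It changes form at $\beta=3/5$.

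**Abbreviated title:** Error Exponents under ρ-Mixing.

**Some key words:** Expectile; Large deviation; Local linear regression; Maximal correlation; Minimax lower bound; ρ-mixing.

## 1 Introduction

A regression expectile describes the upper or lower part of a conditional distribution through an asymmetrically weighted squared loss (Newey and Powell 1987, Efron 1991). Yao and Tong (1996) estimated it by a locally linear fit. For stationary observations with summable ρ-mixing coefficients, they obtained uniform weak consistency and the same normal limit as for independent observations. With bandwidth $h$, that limit suggests that an error of size $\varepsilon$ has probability about $\exp(-cnh\varepsilon^2)$. It is natural to ask how far their theorems can be strengthened in this direction, and whether another estimator could do better.

The available inequalities leave a wide gap. Bounds of Bernstein type hold when the strong mixing coefficients decay geometrically (Merlevède, Peligrad and Rio 2009). When they decay polynomially, the bounds are polynomial (Rio 2017), and in general cannot be improved (Dedecker, Gouëzel and Merlevède 2018). Polynomial ρ-mixing lies between these two situations. The moment inequality of Shao (1995) shows that the probabilities in question decay faster than every power of $n$; see also Peligrad, Utev and Wu (2007) for moment bounds with explicit constants. Bryc and Dembo (1996) showed that the large deviation principle can fail under quite strong mixing assumptions. We know of no published result that identifies the worst-case order under polynomial ρ-mixing, or gives a matching example.

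In this paper, we show that the logarithm of the worst-case error probability is of order $-(\log n)^2$, and we find the constant. We do so for the locally linear estimator with polynomial bandwidths, for the best possible estimator of a twice differentiable expectile, and for bounded partial sums. Two mechanisms compete. One is a *burst*, that is, a short run of plainly atypical observations. The other is a *drift*, which affects the whole sample but is too faint to be detected over short periods. An estimator can be protected against bursts, but not against drift. The examples have smooth marginals and uniformly bounded joint densities. When $a\ge1$, they satisfy the conditions (A1)–(A3) that Yao and Tong impose on the process.

Several ingredients have earlier sources. Lemma 2 is a ρ-mixing analogue of the inequality of Hoffmann-Jørgensen (1974), and its proof uses the familiar dyadic decomposition of a triangle (cf. Christ and Kiselev 2001). The runs come from an infinite-server queue, a standard source of long dependence (Cox 1984). Superposing independent sequences is a standard device in mixing theory (cf. Bradley 2005). Taking a median over blocks goes back to Nemirovsky and Yudin (1983); see Devroye, Lerasle, Lugosi and Oliveira (2016) for its use against heavy tails. The last step of the minimax bound is Le Cam's two-point argument.

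Section 2 describes the estimators and constructs the examples. The main results are stated in Section 3 and proved in Section 4.

## 2 Estimators and Examples

For a sequence $\{Z_t\}$, let $\rho_k$ be the supremum, over $t$, of the correlations between square integrable functions of $\{Z_s:s\le t\}$ and of $\{Z_s:s\ge t+k\}$. Fix $a>0$ and $\omega\in(0,1)$, and put
$$\Lambda(z)=\frac{a(\log z)^2}{2\log 2},\qquad z\ge1 .$$
This function enters through the identity
$$\Lambda(2z)-\Lambda(z)=a\log z+\tfrac12a\log2. \tag{2.1}$$
We write $C$ for positive constants which may change from line to line.

### 2.1 Expectiles

Let $Z_t=(X_t,Y_t)$ be strictly stationary. Put $L_\omega(y)=\omega y$ for $y>0$ and $L_\omega(y)=(1-\omega)y$ for $y\le0$, and let $Q_\omega(y)=yL_\omega(y)$. The conditional expectile $\tau(x)$ solves
$$E\{L_\omega(Y_1-\tau(x))\mid X_1=x\}=0 .$$
The asymmetric least squares (ALS) estimator $(\hat\tau(x),\hat\lambda(x))$ of $(\tau(x),\dot\tau(x))$ minimizes
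$$\sum_{t=1}^nQ_\omega\{Y_t-\theta_1-\theta_2(X_t-x)\}\,K\Big(\frac{X_t-x}{h}\Big) \tag{2.2}$$
over $(\theta_1,\theta_2)$. We set it equal to zero if the minimizer is not unique.

### 2.2 Medians of blockwise fits

For $0<u<1$, let $\ell=\lceil n^u\rceil$ and take $\lfloor n/\ell\rfloor$ consecutive blocks of $\ell$ observations. Compute the ALS estimator from each block with bandwidth $\ell^{-1/5}$. We denote by $\tilde\tau_u(x)$ the median of the resulting estimates of $\tau(x)$. This estimator does not require knowledge of the mixing rate.

### 2.3 Examples

Let $\nu$ be a probability measure, $\ell\ge2$ an integer, and $D\ge\ell$. Let $\varphi$ be a function such that
$$\int\varphi\,d\nu=0,\qquad -1\le\varphi\le D,\qquad\text{and either }\ \ell=2\ \text{ or }\ \ell\int\varphi^2d\nu\le1. \tag{2.3}$$
Put $\Psi(z)=\Lambda(z)+(\log z)^{3/2}$, which is increasing on $[1,\infty)$ and concave on $[3,\infty)$. For $s\ge1$ define
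$$\Pi(s)=D^{-a-4}\exp\{\Psi(\ell)-\Psi(s+\ell)\},\qquad \pi(s)=\Pi(s)-\Pi(s+1).$$
Independently for each finite interval $I$ of integers, take a Poisson number of copies of $I$, with mean $\pi(|I|)$. We call these copies *runs*. Let $H_t=1$ if some run covers $t$, and $H_t=0$ otherwise.

The mean number of runs covering a given time is $\mu=\sum_{s\ge1}\Pi(s)$. Since $\Psi(s+\ell)-\Psi(\ell)\ge\Lambda(1+s/\ell)$,
$$\mu\le D^{-a-4}\,\ell\int_1^\infty e^{-\Lambda(z)}dz\le CD^{-a-3}. \tag{2.4}$$
We take $D\ge D_0$, where $D_0=D_0(a)\ge2$ is so large that $\mu\le D^{-3}$. Then $\epsilon=EH_t\le D^{-3}$, and
$$d\nu_0=(1-\epsilon\varphi)\,d\nu,\qquad d\nu_1=\{1+(1-\epsilon)\varphi\}\,d\nu$$
are probability measures. Given the runs, draw the $Z_t$ independently, with $Z_t$ having the law $\nu_{H_t}$. Only $\{Z_t\}$ is observed.

**Proposition 1.** *The sequence $\{Z_t\}$ is strictly stationary and has the following properties, with constants depending only on $a$.*

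*(i) $Z_t$ has the law $\nu$. For $k\ge1$, the density of $(Z_0,Z_k)$ with respect to $\nu\otimes\nu$ is at most 2.*

*(ii) For integers $\ell\le R\le n\le D$, there is an event $\mathcal E$ with*
$$P(\mathcal E)\ge\exp\{-\Lambda(R)+\Lambda(\ell)-C(\log D)^{3/2}\}$$
*given which $Z_1,\dots,Z_n$ are independent, with the law $\nu_1$ for $t\le R$ and $\nu_0$ for $t>R$.*

*(iii) $\rho_k\le Ck^{-a}(1+\log k)^{-2}$ for all $k\ge1$.*

**Proof of (i) and (ii).** Given the runs, $Z_t$ has density $1+(H_t-\epsilon)\varphi$, whose mean is 1. The joint density is $1+\mathrm{Cov}(H_0,H_k)\varphi(z)\varphi(z')\le1+\epsilon D^2\le2$.

Let $\mathcal E$ be the event that exactly one run meets $[1,n]$, and that this run ends at $R$ and has length at least $R$. Then $P(\mathcal E)\ge e^{-n\mu}\Pi(R)$. The bound in (ii) follows because $\Psi(R+\ell)\le\Psi(2R)\le\Lambda(R)+C(\log D)^{3/2}$. ∎

Part (iii) is proved in Section 4.2. A burst will correspond to $\ell=2$. A drift will correspond to a small $\varphi$ and $R=n$; in that case $\ell$ is roughly the number of observations needed to detect the drift.

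## 3 Asymptotic Properties

We use the following conditions, in which $M$ is a fixed constant.

**(C1)** $\rho_k\le Mk^{-a}$ for all $k\ge1$.

**(C2)** $X_1$ has a density $p$ with $M^{-1}\le p\le M$ on $[-1,1]$, and $E\exp(|Y_1|/M)\le M$.

**(C3)** $\tau$ is twice continuously differentiable on $[-1,1]$, and $|\tau|,|\dot\tau|,|\ddot\tau|\le M$ there.

**(C4)** The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$.

Let $\mathcal P$ be the class of strictly stationary laws satisfying (C1)–(C3). Throughout, we assume (C4) and that $M\ge M_0(a,\omega)$, a constant large enough for the examples to satisfy the conditions. Write $\|f\|=\sup_{|x|\le1/2}|f(x)|$, and
$$J(\gamma,\kappa)=\min\{(1-\gamma-\kappa)^2,\ 1-(\gamma+2\kappa)^2\}.$$

**Theorem 1.** *Let $h=n^{-\gamma}$, where $0\le\kappa<2\gamma$ and $\gamma+2\kappa<1$.*

*(i) For every $c>0$,*
$$\sup_{P\in\mathcal P}P\{\|\hat\tau-\tau\|+h\|\hat\lambda-\dot\tau\|>cn^{-\kappa}\}\le\exp[-\{J(\gamma,\kappa)+o(1)\}\Lambda(n)].$$

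*(ii) There exist $P\in\mathcal P$, not depending on $n$, and $c_0>0$ such that for $0<c\le c_0$,*
$$P\{\hat\tau(0)-\tau(0)>cn^{-\kappa}\}=\exp[-\{J(\gamma,\kappa)+o(1)\}\Lambda(n)].$$

**Theorem 2.** *Let $0\le\kappa<2/5$.*

*(i) For $5\kappa/2<u<1$ and every $c>0$,*
$$\sup_{P\in\mathcal P}P\{\|\tilde\tau_u-\tau\|>cn^{-\kappa}\}\le\exp[-\{1-u^2+o(1)\}\Lambda(n)].$$

*(ii) For every sufficiently small $c>0$,*
$$\inf_{T_n}\sup_{P\in\mathcal P}P\{|T_n-\tau(0)|>cn^{-\kappa}\}=\exp[-\{1-(5\kappa/2)^2+o(1)\}\Lambda(n)],$$
*where the infimum is over all estimators based on $Z_1,\dots,Z_n$.*

**Theorem 3.** *Let $1/2<\beta\le1$, and put*
$$I(\beta)=\begin{cases}1-4(1-\beta)^2,&1/2<\beta\le3/5,\\ \beta^2,&3/5\le\beta\le1.\end{cases}$$

*(i) For every $c>0$, uniformly over all sequences $\{\xi_t\}$, stationary or not, with $E\xi_t=0$, $|\xi_t|\le1$ and (C1),*
$$P\{|\xi_1+\dots+\xi_n|\ge cn^\beta\}\le\exp[-\{I(\beta)+o(1)\}\Lambda(n)].$$

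*(ii) There is a strictly stationary, centred, $\pm1$-valued sequence satisfying (C1) for which*
$$P\{\xi_1+\dots+\xi_n\ge n^\beta/2\}=\exp[-\{I(\beta)+o(1)\}\Lambda(n)].$$

Since $\rho_k$ is nonincreasing, the condition $\sum\rho_k<\infty$ used by Yao and Tong implies $\rho_k=O(1/k)$. Conversely, our examples obey the bound of Proposition 1(iii), which is summable when $a=1$. Their bandwidth condition holds for $0<\gamma<1/3$. Thus, under (C2) and (C3), the case $a=1$ of Theorem 1 gives exactly the rate that can be attached to their consistency theorem at a fixed level $\omega$. For instance, with $h=n^{-1/5}$, the probability of a small fixed error is at most
$$\exp\Big[-\Big\{\frac{8}{25\log2}+o(1)\Big\}(\log n)^2\Big],$$
and one process satisfying their conditions attains this. In particular, no bound of the form $\exp(-n^\delta)$ with $\delta>0$ follows from those conditions. We make no claim of sharpness for the narrower model with independent innovations that they use to estimate percentiles.

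The restrictions in Theorem 1 say that the usual orders of the bias and the standard deviation, $h^2$ and $(nh)^{-1/2}$, are both $o(n^{-\kappa})$. Over this range of $\gamma$, the supremum of $J(\gamma,\kappa)$ is
$$\min\{(1-3\kappa/2)^2,\ 1-(5\kappa/2)^2\}.$$
This is strictly less than the minimax exponent if and only if $17\kappa^2<6\kappa$, that is, $0<\kappa<6/17$. At $\kappa=1/5$, for example, the two exponents are $0.49$ and $0.75$. For $6/17\le\kappa<2/5$, the ALS estimator comes arbitrarily close to the minimax exponent.

## 4 Proofs

The upper bounds rest on a doubling argument. Doubling the number of rare events costs a factor comparable to the mixing coefficient at the distance between the two halves. By (2.1), these costs accumulate to $\Lambda$. A large sum forces many rare events at some scale, and minimizing over that scale gives $J$. The runs of Section 2.3 are designed to pay essentially this cost and no more.

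### 4.1 Proof of Theorem 1(i)

In Lemmas 1–4, $\{Z_t\}$ is any sequence satisfying (C1), and the bounds are uniform over such sequences. Each $\xi_t$ is a function of $Z_t$, and $S(B)=\sum_{t\in B}\xi_t$.

We shall use the theorem of Csáki and Fischer (see Bradley 2005, Theorem 5.1). It states that if the σ-fields $\mathcal A_m\vee\mathcal B_m$, $m\ge1$, are independent, then the maximal correlation between $\bigvee\mathcal A_m$ and $\bigvee\mathcal B_m$ is the supremum of those between $\mathcal A_m$ and $\mathcal B_m$.

**Lemma 1** (Shao 1995). *Let $B$ be an interval of length $\ell$. Suppose that $E\xi_t=0$, $|\xi_t|\le1$ and $E\xi_t^2\le\sigma^2$ for $t\in B$. Then for $q\ge2$,*
$$E|S(B)|^q\le C(q,a,M)\{(\ell\sigma^2)^{q/2}+\ell\sigma^2\}.$$

This is Shao's Theorem 1.1, which does not require stationarity, in the case $\sum_j\rho_{2^j}^{2/q}<\infty$. The constant can be taken uniform under (C1). Otherwise, independent finite sequences requiring ever larger constants could be placed end to end, and the resulting sequence would satisfy (C1) and contradict that theorem.

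**Lemma 2.** *For each interval $I\subset[1,n]$, let $A_I$ be an event determined by $\{Z_t:t\in I\}$, and let $\alpha=P(\bigcup_IA_I)$. For $g\ge1$, the probability that $A_I\cap A_{I'}$ occurs for some $I,I'$ with $\min I'-\max I\ge g$ is at most $\alpha^2+Cg^{-a}\alpha$.*

**Proof.** We may assume that $g\ge2$. Among the intervals whose events occur, let $U$ be the smallest right endpoint and $V$ the largest left endpoint. Put $U=\infty$ and $V=-\infty$ if there are none. The event in question is $\{V-U\ge g\}$. Note that $\{U=u\}$ is determined by the observations up to time $u$, and $\{V=v\}$ by those from time $v$ onwards.

Call a pair $B=[i2^j,(i+1)2^j)$, $B'=[i'2^j,(i'+1)2^j)$ *admissible* if $i'-i\ge2$ and $\lfloor i'/2\rfloor-\lfloor i/2\rfloor\le1$. In that case $i'-i\in\{2,3\}$. Each pair of integers $(u,v)$ with $v-u\ge2$ lies in exactly one admissible rectangle $B\times B'$, whose level is the last $j$ with $\lfloor v/2^j\rfloor-\lfloor u/2^j\rfloor\ge2$. If $v-u\ge g$, this level satisfies $2^j>g/4$.

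For an admissible pair,
$$P(U\in B,V\in B')\le P(U\in B)P(V\in B')+\rho_{2^j}\{P(U\in B)P(V\in B')\}^{1/2}.$$
The rectangles are disjoint, so the first terms add up to at most $\alpha^2$. For each $j$, the square roots add up to at most $2\alpha$, by the Cauchy–Schwarz inequality. Summing over $2^j>g/4$ completes the proof. ∎

**Lemma 3.** *Take disjoint intervals of length $\ell$ in $[1,n]$, $n\ge3$. Suppose that each is declared good or bad according to the observations within it, and that the probability that any is bad is at most $n^{-a}$. Then for $1\le R\le n/\ell$,*
$$P(\text{at least }R\text{ are bad})\le\exp\{-\Lambda(R\ell)+\Lambda(\ell)+C\log n\log\log n\}.$$

**Proof.** Let $\alpha(x)$ be the probability that at least $x$ of the intervals are bad. For integers $x,g\ge1$, apply Lemma 2 with $A_I$ the event that $I$ contains at least $x$ bad intervals. If $2x+g$ are bad, then the first $x$ and the last $x$ are more than $g\ell$ apart. Hence
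$$\alpha(2x+g)\le\alpha(x)\{\alpha(x)+C(g\ell)^{-a}\}\le C(g\ell)^{-a}\alpha(x). \tag{4.1}$$
The second step uses $\alpha(x)\le n^{-a}$ when $g\ell\le n$. When $g\ell>n$, the final bound holds because $\alpha(2x+g)=0$.

The lemma is trivial for $R<3$. Otherwise let $k=\lfloor\log_2(R/3)\rfloor$, and put
$$g_j=\lceil2^j/\log n\rceil,\qquad x_0=1,\qquad x_{j+1}=2x_j+g_j .$$
Then $2^{-k}x_k\le2+k/(2\log n)\le3$, so that $x_k\le R$. Iterating (4.1) and using (2.1), we obtain
$$\log\alpha(R)\le-a\sum_{j<k}\log(2^j\ell)+Ck\log\log n\le-\Lambda(2^k\ell)+\Lambda(\ell)+C\log n\log\log n .$$
Finally, $R<6\cdot2^k$ gives $\Lambda(R\ell)-\Lambda(2^k\ell)\le C\log n$. ∎

**Lemma 4.** *Let $\gamma,\kappa\ge0$ and $\gamma+2\kappa<1$. Suppose that $E\xi_t=0$, $|\xi_t|\le1$ and $E\xi_t^2\le n^{-\gamma}$ for $t\le n$. Then*
$$P\{|S([1,n])|\ge n^{1-\gamma-\kappa}\}\le\exp[-\{J(\gamma,\kappa)+o(1)\}\Lambda(n)].$$

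**Proof.** Let $\beta=1-\gamma-\kappa$, and fix $\delta>0$ with $2\delta<\beta-(1-\gamma)/2$. Consider the blocks $((i-1)\ell,i\ell]\subset[1,n]$, where $\ell$ is a power of 2. Call such a block $B$ bad if
$$|S(B)|>d_\ell\equiv n^\delta\max\{1,(\ell n^{-\gamma})^{1/2}\}.$$
Blocks of length one are good. By Lemma 1, a given block is bad with probability $O(n^{-q\delta})$ for every $q$. So the hypothesis of Lemma 3 holds at every $\ell$ when $n$ is large.

Write $[1,n]$ as a disjoint union of at most $1+\log_2n$ blocks, and keep halving the bad ones until all the pieces are good. Each final piece is either an initial block or half of a bad block. If $R_\ell$ is the number of bad blocks of length $\ell$, it follows that
$$|S([1,n])|\le(1+\log_2n)\,n^{\delta+(1-\gamma)/2}+2\sum_\ell R_\ell d_\ell .$$
The first term is $o(n^\beta)$. Thus, for large $n$, the event $|S([1,n])|\ge n^\beta$ implies that for some $\ell=n^u$,
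$$R_\ell\ge n^{r(u)-2\delta},\qquad\text{where } r(u)=\beta-\tfrac12\max(u-\gamma,0)>2\delta. \tag{4.2}$$

Since $R_\ell\le n/\ell$, (4.2) requires $u+r(u)\le1+2\delta$. The function $u+r(u)$ has slope at least $1/2$ and equals 1 at $u_*=\gamma+2\kappa$. Hence $u\le u_*+4\delta$. By Lemma 3, the probability of (4.2) is at most
$$\exp[-\{F(u)-C\delta+o(1)\}\Lambda(n)],\qquad F(u)=\{u+r(u)\}^2-u^2 .$$
The function $F$ is Lipschitz on $[0,1]$, increasing on $[0,\gamma]$ and concave on $[\gamma,u_*]$. Therefore its minimum on $[0,u_*]$ is
$$\min\{F(0),F(u_*)\}=\min(\beta^2,1-u_*^2)=J(\gamma,\kappa).$$
Summing over the $O(\log n)$ values of $\ell$ and then letting $\delta\downarrow0$ proves the lemma. ∎

To apply this to the ALS estimator, let $K_t=K\{(X_t-x)/h\}$, $v_t=(1,(X_t-x)/h)'$ and $Y_t^*=Y_t-\tau(x)-\dot\tau(x)(X_t-x)$. Put
$$G(x)=\sum_{t=1}^nK_tv_tL_\omega(Y_t^*),\qquad\Gamma(x)=\sum_{t=1}^nK_tv_tv_t',\qquad\hat\theta(x)=\begin{pmatrix}\hat\tau(x)-\tau(x)\\ h\{\hat\lambda(x)-\dot\tau(x)\}\end{pmatrix}.$$

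**Lemma 5.** *If $\Gamma(x)$ is nonsingular, then $\hat\theta(x)=\Gamma_*^{-1}G(x)$ for a symmetric matrix $\Gamma_*$ with $\min(\omega,1-\omega)\Gamma(x)\le\Gamma_*\le\Gamma(x)$.*

**Proof.** In this case (2.2) is strongly convex, and its minimizer satisfies $\sum K_tv_tL_\omega(Y_t^*-v_t'\hat\theta)=0$. We have
$$L_\omega(Y_t^*)-L_\omega(Y_t^*-v_t'\hat\theta)=c_tv_t'\hat\theta$$
with $c_t$ between $\omega$ and $1-\omega$. Take $\Gamma_*=\sum c_tK_tv_tv_t'$. ∎

**Proof of Theorem 1(i).** Let $N=nh$. The following bounds are uniform in $P\in\mathcal P$ and $|x|\le1/2$, for large $n$. By (C2) and (C4), the smallest eigenvalue of $E\Gamma(x)$ is at least $N/C$. Since $L_\omega$ is 1-Lipschitz, the definition of $\tau$ and (C3) give $|EG(x)|\le CNh^2$.

In $G(x)$, clip each $Y_t$ to $[-T,T]$, where $T=(\log n)^3$. This changes the data with probability at most $nMe^{-T/M}$, which is negligible compared with $e^{-\Lambda(n)}$. It changes $EG(x)$ by $o(1)$.

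Every entry of $G(x)$ and $\Gamma(x)$ is now a sum of terms which are bounded by $CT$ and vanish unless $|X_t-x|\le h$. After centring and division by $CT$, these terms satisfy the conditions of Lemma 4. The sums and their means are Lipschitz in $x$ with constant at most $n^3$.

Choose $\kappa'>\kappa$ with $\gamma+2\kappa'<1$, and apply Lemma 4 with $\kappa'$ on a grid of spacing $n^{-3}$. Outside an event of probability at most $\exp[-\{J(\gamma,\kappa')+o(1)\}\Lambda(n)]$, all the entries differ from their means by at most $CTNn^{-\kappa'}=o(Nn^{-\kappa})$, for all $|x|\le1/2$. Lemma 5 then gives
$$\sup_{|x|\le1/2}|\hat\theta(x)|\le Ch^2+o(n^{-\kappa})=o(n^{-\kappa}).$$
Letting $\kappa'\downarrow\kappa$ completes the proof. ∎

### 4.2 Proof of Theorem 1(ii)

We first finish the proof of Proposition 1, in the notation of Section 2.3.

**Lemma 6.** *Let $i,j,s\ge1$ and $z=s+\ell$. If $(i+j)/2+\ell\le z/2+z/\log z$, then*
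$$\pi(s)\le Cz^{-a-1}(\log z)^{-2}\{\Pi(i)\Pi(j)\}^{1/2}.$$

**Proof.** By the concavity of $\Psi$, we have $\pi(s)\le\Pi(s)\dot\Psi(z)\le C\Pi(s)(\log z)/z$, and also
$$\frac{\Pi(s)}{\{\Pi(i)\Pi(j)\}^{1/2}}\le\exp\Big\{\Psi\Big(\frac{i+j}2+\ell\Big)-\Psi(z)\Big\}.$$
Since $\dot\Psi\le C(\log z)/z$ on $[z/2,2z]$, the right side is at most $C\exp\{\Psi(z/2)-\Psi(z)\}$. By (2.1),
$$\Psi(z)-\Psi(z/2)\ge a\log z+(\log z)^{1/2}-C .$$
The result follows because $(\log z)^3\exp\{-(\log z)^{1/2}\}$ is bounded. ∎

**Proof of Proposition 1(iii).** Let $f$ be a function of $\{Z_t:t\le0\}$ and $g$ a function of $\{Z_t:t\ge k\}$, each with mean 0 and variance 1.

*Step 1: reduction to the runs which cross the gap.* Let $1-A$ be the leftmost point of the runs covering 0, and let $k-1+A'$ be the rightmost point of the runs covering $k$. Put $A=0$, or $A'=0$, when there is no such run.

The sequence $\{H_t:t\le0\}$ is determined by $A$ and the runs inside $(-\infty,-1]$. The sequence $\{H_t:t\ge k\}$ is determined by $A'$ and the runs inside $[k+1,\infty)$. These two families of runs and the pair $(A,A')$ are mutually independent. Therefore
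$$E(fg)=\mathrm{Cov}\{\bar f(A),\bar g(A')\},\qquad\bar f(i)=E(f\mid A=i),\quad\bar g(j)=E(g\mid A'=j).$$
Put $f_i=|\bar f(i)|+2$ and $g_j=|\bar g(j)|+2$. For $i\ge1$ we have $P(A=i)\ge e^{-\mu}\Pi(i)\ge\Pi(i)/2$, and likewise for $A'$. Hence
$$\sum_{i\ge1}\Pi(i)f_i^2\le18,\qquad\sum_{j\ge1}\Pi(j)g_j^2\le18. \tag{4.3}$$

Write $A=\max(A_0,A_1)$ and $A'=\max(A_0',A_1')$, where $A_1,A_1'$ come from the runs covering both 0 and $k$, and $A_0,A_0'$ from the other runs. Then $A_0$, $A_0'$ and $(A_1,A_1')$ are independent. Consequently
$$E(fg)=\mathrm{Cov}(\Delta,\Delta'),\qquad\Delta=\bar f(A)-\bar f(A_0),\quad\Delta'=\bar g(A')-\bar g(A_0').$$

Since $P(A_1=0)\ge1/2$, we have $E\bar f(A_0)^2\le2$, and similarly $E\bar g(A_0')^2\le2$. Both $\Delta$ and $\Delta'$ vanish if no run crosses the gap. Given $(A_1,A_1')=(i,j)$ with $i,j\ge1$, they are independent, and their absolute values have means at most $f_i$ and $g_j$. Moreover $P(A_1=i)\le\Pi(i+k)$ and $P(A_1'=j)\le\Pi(j+k)$. Distinguishing whether the two extremes belong to one run or to two, we also have
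$$P(A_1=i,A_1'=j)\le\pi(i+j+k-1)+\Pi(i+k)\Pi(j+k).$$
Thus
$$|E(fg)|\le W_k+2\Big\{\sum_{i\ge1}\Pi(i+k)f_i\Big\}\Big\{\sum_{j\ge1}\Pi(j+k)g_j\Big\},\qquad W_k=\sum_{i,j\ge1}\pi(i+j+k-1)f_ig_j .$$
By (4.3), the monotonicity of $\Pi$ and the Cauchy–Schwarz inequality, the product of the two braces is at most
$$18\sum_{i\ge1}\Pi(i+k)=18\sum_{i,j\ge1}\pi(i+j+k-1)\le18W_k .$$
Hence $|E(fg)|\le37W_k$.

*Step 2: lags $k>\ell$.* Lemma 6 applies to every term of $W_k$, with $z=i+j+k-1+\ell$. At most $z$ pairs $(i,j)$ give the same $z$. So (4.3) and the Cauchy–Schwarz inequality yield
$$W_k\le C\Big\{\sum_{z>k}z^{-2a-1}(\log z)^{-4}\Big\}^{1/2}\le Ck^{-a}(1+\log k)^{-2}.$$
This completes the proof when $\ell=2$.

*Step 3: lags $k\le\ell$, when $\ell\int\varphi^2d\nu\le1$.* Since $\rho_k\le\rho_1$, it is enough to show that $W_1\le C\ell^{-a}(1+\log\ell)^{-2}$.

If $i+j\ge\ell\log\ell$, then $z=i+j+\ell$ satisfies $z/\log z\ge\ell/2$, and Lemma 6 applies. As in Step 2, these terms contribute at most $C\ell^{-a}(1+\log\ell)^{-2}$.

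For the other terms, we use the fact that a short run is hard to detect. Since $1-\epsilon\varphi\ge1/2$,
$$\int\Big(\frac{d\nu_1}{d\nu_0}\Big)^2d\nu_0=1+\int\frac{\varphi^2}{1-\epsilon\varphi}\,d\nu\le1+\frac2\ell .$$
Condition on the runs inside $(-\infty,-1]$. The laws of $\{Z_t:t\le0\}$ given $A=i$ and given $A=0$ are then product measures. The first is obtained from the second by changing at most $i$ factors from $\nu_0$ to $\nu_1$. Applying the Cauchy–Schwarz inequality and averaging over those runs, we get
$$|\bar f(i)|\le e^{i/\ell}\{E(f^2\mid A=0)\}^{1/2}\le2e^{i/\ell}.$$
The same bound holds for $\bar g$. Thus $f_ig_j\le16\ell$ when $i+j<\ell\log\ell$. By (2.4), these terms contribute at most $16\ell\mu\le C\ell^{-a-2}$. ∎

**Combining the scales.** The following construction turns Proposition 1 into a single process which serves for all $n$.

Suppose that for each $m\ge m_0$, with $m_0$ large, we have $(\varphi_m,\ell_m)$ satisfying (2.3) with $D=2^m$ and a common $\nu$. Take the corresponding sequences $\{Z_t^{(m)}\}$ to be independent. At each time $t$, independently of everything else, let $Z_t=Z_t^{(m)}$ with probability $m^{-2}$. With the remaining probability, draw $Z_t$ afresh from $\nu$. The new sequence is strictly stationary and has property (i) of Proposition 1. By the Csáki–Fischer theorem, it also has property (iii).

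Given $n$, define $m$ by $2^{m-1}<n\le2^m$, and let $\mathcal E$ be the event of Proposition 1(ii) for the $m$-th sequence. Given $\mathcal E$, the first $n$ terms of that sequence are independent, and the other sequences are unaffected. Hence the conditional law of $Z_1,\dots,Z_n$ still satisfies (C1). Its marginal densities with respect to $\nu$ are $1+m^{-2}(1_{\{t\le R\}}-\epsilon_m)\varphi_m$. Therefore, for bounded $f$,
$$E\Big\{\sum_{t=1}^nf(Z_t)\ \Big|\ \mathcal E\Big\}=n\int f\,d\nu+m^{-2}(R-n\epsilon_m)\int f\varphi_m\,d\nu,\qquad n\epsilon_m\le n^{-2}. \tag{4.4}$$

**Proof of Theorem 1(ii).** Let $\nu$ be the law of independent $X$ and $Y$, where $Y$ is uniform on $[-1,1]$ and $X$ has a smooth bounded density equal to $1/4$ on $[-1,1]$. Then $\tau$ is a constant $\tau_0$. Since $L_\omega$ is strictly increasing and $\int_{-1}^1L_\omega(y-\tau_0)\,dy=0$,
$$\int_0^1L_\omega(y-\tau_0)\,dy>0,\qquad\int_{-1}^1yL_\omega(y-\tau_0)\,dy>0. \tag{4.5}$$
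Put $N=nh$ and $b_m=2^{-(m-1)\gamma}$, so that $h\le b_m\le2h$. We combine the scales with one of two choices.

*Burst.* If $J(\gamma,\kappa)=(1-\gamma-\kappa)^2$, take
$$\varphi_m(x,y)=\frac4{b_m}1_{\{|x|\le b_m,\ y>0\}}-1,\qquad\ell_m=2,\qquad R=\lceil m^2Nn^{-\kappa}\rceil .$$

*Drift.* Otherwise $\kappa>0$, and we take $d_m=m^22^{-m\kappa}$ and
$$\varphi_m(x,y)=d_m\,y\,1_{\{|x|\le b_m\}},\qquad\ell_m=\lfloor(d_m^2b_m)^{-1}\rfloor=n^{\gamma+2\kappa+o(1)},\qquad R=n .$$

In both cases, (2.3) holds and $\ell_m\le R\le n$ for large $m$. The process belongs to $\mathcal P$, and Proposition 1(ii) gives
$$P(\mathcal E)\ge\exp[-\{J(\gamma,\kappa)+o(1)\}\Lambda(n)]. \tag{4.6}$$

Now work conditionally on $\mathcal E$, and write $G(0)=(G_1,G_2)'$. By (4.4) and (4.5), $EG_1\ge Nn^{-\kappa}/C$. By symmetry in $x$, $EG_2=0$. By (4.4), $E\Gamma(0)$ equals $(N/4)\,\mathrm{diag}\{1,\int u^2K(u)\,du\}$ multiplied by a scalar. This scalar is 1 for the drift. For the burst, it is
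$$1+\frac{R-n\epsilon_m}{nm^2}\Big(\frac2{b_m}-1\Big)\in[1,C].$$

The summands in $G(0)$ and $\Gamma(0)$ are bounded. Their second moments are $O(h)$, except that they are $O(h+m^{-2})$ for $t\le R$ in the case of the burst. Apply Lemma 1 with $q=2$ separately on $[1,R]$ and $(R,n]$. Since $Rm^{-2}=O(N)$ for the burst, every entry has variance $O(N)$ in both cases.

We have $N^{1/2}=o(Nn^{-\kappa})$. So, with conditional probability tending to one,
$$G_1\ge Nn^{-\kappa}/C,\qquad |G_2|\le N^{1/2}\log n=o(Nn^{-\kappa}),$$
and the eigenvalues of $\Gamma(0)$ lie in $[N/C,CN]$. In Lemma 5, we then have $(\Gamma_*^{-1})_{11}\ge1/(CN)$ and $|(\Gamma_*^{-1})_{12}|\le C/N$. It follows that $\hat\tau(0)-\tau_0>c_0n^{-\kappa}$ for some $c_0>0$.

Together with (4.6), this gives the lower bound. The matching upper bound is part (i). ∎

### 4.3 Proof of Theorem 2

**Proof of Theorem 2(i).** Call a block bad if its ALS estimator differs from $\tau$ by more than $cn^{-\kappa}$ somewhere on $[-1/2,1/2]$. We have $n^{-\kappa}\ge\ell^{-\kappa/u}$ and $\kappa/u<2/5$. Apply Theorem 1(i) with sample size $\ell$ and parameters $(1/5,\kappa/u)$. For large $n$, it shows that each block is bad with probability at most $n^{-a-1}$, uniformly over $\mathcal P$.

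If $\|\tilde\tau_u-\tau\|>cn^{-\kappa}$, then at least $R=\lfloor n/\ell\rfloor/2$ blocks are bad. The result follows from Lemma 3, because $\Lambda(R\ell)-\Lambda(\ell)=\{1-u^2+o(1)\}\Lambda(n)$. ∎

**Proof of Theorem 2(ii).** The upper bound follows from (i) on letting $u\downarrow5\kappa/2$.

For the lower bound, let $\nu$ be as in the proof of Theorem 1(ii). Choose a smooth function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Apply Proposition 1 with $D=R=n$ and
$$\varphi(x,y)=\tfrac12n^{-\kappa}\chi(n^{\kappa/2}x)\,y,\qquad\ell=\lfloor4n^{5\kappa/2}\rfloor .$$
For large $n$, (2.3) holds and $\ell\le n$. Denote the resulting law by $P_0\in\mathcal P$, and let $P_1$ be the law of an i.i.d. sequence from $\nu_1$. Under $P_0(\cdot\mid\mathcal E)$, the sample has exactly the same distribution as under $P_1$. Also
$$P_0(\mathcal E)\ge\exp[-\{1-(5\kappa/2)^2+o(1)\}\Lambda(n)]. \tag{4.7}$$

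For $0\le s\le1/2$, let $e(s)\in(-1,1)$ be the root in $t$ of
$$\int_{-1}^1L_\omega(y-t)(1+sy)\,dy=0 .$$
For $|t|<1$, the left side is a polynomial in $(t,s)$. Its derivative in $t$ is negative, and its derivative in $s$ is positive. Hence $e$ is smooth, and $\dot e$ is bounded away from zero on $[0,1/2]$.

The expectile curve is $\tau_0=e(0)$ under $P_0$. Under $P_1$, it is
$$\tau_1(x)=e\{\tfrac12(1-\epsilon)n^{-\kappa}\chi(n^{\kappa/2}x)\}.$$
The first two derivatives of $\tau_1$ are bounded uniformly in $n$, so $P_1\in\mathcal P$. Further, $\tau_1(0)-\tau_0\ge c_1n^{-\kappa}$ for some $c_1>0$.

Let $c<c_1/2$, and let $T_n$ be any estimator. If $P_1\{|T_n-\tau_1(0)|>cn^{-\kappa}\}\ge1/2$, there is nothing to prove. Otherwise
$$P_0\{|T_n-\tau_0|>cn^{-\kappa}\}\ge P_0(\mathcal E)\,P_1\{|T_n-\tau_1(0)|\le cn^{-\kappa}\}\ge\tfrac12P_0(\mathcal E),$$
and (4.7) completes the proof. ∎

### 4.4 Proof of Theorem 3

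Note that $I(\beta)=J(0,1-\beta)$. Part (i) follows from Lemma 4 with $\gamma=0$, on letting $\kappa\downarrow1-\beta$.

For part (ii), only the lower bound remains. Let $\nu$ be uniform on $\{-1,1\}$ and $\xi_t=Z_t$. For $\beta<1$, combine the scales as in Section 4.2, with the following choices.

* If $3/5\le\beta<1$, take $\varphi_m(z)=z$, $\ell_m=2$ and $R=\lceil m^2n^\beta\rceil$.
* If $1/2<\beta<3/5$, take $\varphi_m(z)=d_mz$ with $d_m=m^22^{-m(1-\beta)}$, and take $\ell_m=\lfloor d_m^{-2}\rfloor$ and $R=n$.

In both cases $P(\mathcal E)\ge\exp[-\{I(\beta)+o(1)\}\Lambda(n)]$. Given $\mathcal E$, the sum has mean at least $\{2^{-1/2}+o(1)\}n^\beta$ by (4.4), and variance $O(n)$ by Lemma 1. It therefore exceeds $n^\beta/2$ with conditional probability tending to one.

For $\beta=1$, use the single sequence of Section 2.3 with $\varphi(z)=z$, $\ell=2$ and $D=D_0$. For every $n$,
$$P(H_1=\dots=H_n=1)\ge1-e^{-\Pi(n)}=\exp[-\{1+o(1)\}\Lambda(n)].$$
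Given this event, $\xi_1,\dots,\xi_n$ are independent with mean $1-\epsilon\ge7/8$. So their sum exceeds $n/2$ with conditional probability tending to one. ∎

## References

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, **2**, 107-144.

Bryc, W. and Dembo, A. (1996). Large deviations and strong mixing. *Ann. Inst. H. Poincaré Probab. Statist.*, **32**, 549-569.

Christ, M. and Kiselev, A. (2001). Maximal functions associated to filtrations. *J. Funct. Anal.*, **179**, 409-425.

Cox, D.R. (1984). Long-range dependence: a review. *Statistics: An Appraisal*, Ed. H.A. David and H.T. David. Iowa State Univ. Press, Ames, 55-74.

Dedecker, J., Gouëzel, S. and Merlevède, F. (2018). Large and moderate deviations for bounded functions of slowly mixing Markov chains. *Stoch. Dyn.*, **18**. arXiv:1607.06224.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, **44**, 2695-2725.

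Efron, B. (1991). Regression percentiles using asymmetric squared error loss. *Statistica Sinica*, **1**, 93-125.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.*, **52**, 159-186.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, IMS Collections, **5**, 273-292.

Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, **55**, 819-847.

Peligrad, M., Utev, S. and Wu, W.B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.*, **135**, 541-550.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

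Shao, Q.-M. (1995). Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.*, **23**, 948-965.

Yao, Q. and Tong, H. (1996). Asymmetric least squares regression estimation: a nonparametric approach. *J. Nonparametr. Statist.*, **6**, 273-292.
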